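# Mixed Time Scale Recursive Algorithms: When Frozen State Stability Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

The averaging theorem of Bucklew and Kurtz for mixed time scale algorithms assumes that the occupation measures of the coupled fast process are relatively compact. We determine when this can be deduced from return time moments of the "frozen state" chains, with no Lyapunov function. If the transition kernel has smoothness $\beta$ in a $d$-dimensional slow parameter, a uniformly integrable moment of order $p$ guarantees averaging if and only if $p\ge p_d(\beta)$, for an explicit function $p_d$. The critical order is $3/2$ for kernels that are Lipschitz in Hellinger distance and $2$ for kernels that are Lipschitz in total variation. For Hölder kernels it depends on the dimension. At Hölder exponents $d/(d+1)$ and below, even bounded return times do not suffice.

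## 1 Introduction

A mixed time scale algorithm updates a parameter by

$$W_{k+1}=W_k+\mu H(W_k,Z_{k+1}), \tag{1}$$

where the gain $\mu$ is small and the fast process $Z$ has dynamics that depend on $W_k$. The usual analysis holds the parameter fixed, checks that the resulting frozen chain is stable, and averages $H$ over its stationary distribution. The algorithm, however, never holds the parameter fixed, and stability of each frozen chain need not pass to the coupled process.

Earlier work closes this gap by assumption. Bucklew and Kurtz [6], following Kurtz [10], assume relative compactness of the coupled occupation measures. They verify it with a Lyapunov function common to all parameter values. The weak convergence theory of Kushner and his coworkers [11, 12] likewise assumes tightness of the coupled noise. Work on Markovian stochastic approximation and adaptive Monte Carlo uses simultaneous drift conditions or moment bounds for the coupled process [1, 2, 4]. For countable fast chains with Lipschitz rates, Mao and Shao [13] assume either uniform ergodicity, or an integrable mixing rate together with a common geometric drift function. In a different setting, Craiu et al. [7] show that adapted modifications can destabilize a stable chain, and Bakhtin and Kifer [5] give failures of averaging for deterministic fast motions.

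The closest result to ours is Theorem 2.1 of [6], which our theorem contains. We replace its compactness assumption by conditions on the frozen chains, and we find the exact range in which this is possible, including all boundary cases. To our knowledge, both the sufficiency and the necessity are new.

Section 2 states the theorem and treats the occupation measure. Section 3 gives examples, two of which prove sharpness. Section 4 is a discussion, and the appendix proves the main estimate.

## 2 Development

Let $S$ be a Polish space and let $|\cdot|$ be the maximum norm on $\mathbb R^d$. We consider (1) with $H:\mathbb R^d\times S\to\mathbb R^d$ measurable and

$$\mathbb P\{Z_{k+1}\in A\mid\mathcal F_k\}=P_{W_k}(Z_k,A), \tag{2}$$

where $P_w(z,\cdot)$ is a jointly measurable kernel and $\{\mathcal F_k\}$ is generated by $(W,Z)$. The model of [6] is the case $Z_k=(U_k,\xi_k,\eta_k)$. Conversely, (2) can be put in their form by using i.i.d. uniform inputs.

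We write $\mathbb P^w_z$ and $\mathbb E^w_z$ for the frozen chain with kernel $P_w$ started at $z$. The kernel is *Feller* if $(w,z)\mapsto P_w(z,\cdot)$ is weakly continuous. Throughout, $\mu\to0$ along an arbitrary fixed sequence, and $c$ is a constant that may change from line to line. Put

$$W_\mu(t)=W_{[t/\mu]},\qquad \Gamma_\mu(A\times[0,t])=\mu\sum_{k=1}^{[t/\mu]}I_A(Z_k).$$

The topologies are those of [6] and are recalled in the appendix.

### 2.1 Limit Theorem

Let $\hat H(w,z)=\int H(w,y)P_w(z,dy)$. We keep three assumptions from [6].

**A1)** $\hat H$ is bounded and continuous.

**A2)** $\mu^2\sum_{k<[t/\mu]}\mathbb E|H(W_k,Z_{k+1})-\hat H(W_k,Z_k)|^2\to0$ for each $t$.

**A3)** $W_0\to w_0\in\mathbb R^d$ in probability.

Their fourth assumption, A4, is relative compactness of $\{\Gamma_\mu\}$. To replace it, fix a Borel set $C\subset S$ and a measurable weight $V:S\to[1,\infty)$ with $V=1$ on $C$. No drift inequality is asked of $V$, and $V\equiv1$ is the basic case. Define

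$$\tau=\inf\{k\ge1:Z_k\in C\},\qquad T=\sum_{1\le k<\tau}V(Z_k).$$

Let $\bar P_w(z,\cdot)$ be the image of $P_w(z,\cdot)$ when $C$ is collapsed to a single point $\partial$. For probability measures write

$$\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|,\qquad h^2(\nu,\nu')=\int\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2.$$

Let $D_\beta(\nu,\nu')$ denote $\|\nu-\nu'\|$ if $0<\beta\le1$, and $h^2(\nu,\nu')$ if $1<\beta\le2$. The new assumptions are as follows.

**B1)** For each bounded $B\subset\mathbb R^d$ there is an $L\ge1$ such that, for $w,v\in B$,

$$D_\beta\big(\bar P_w(z,\cdot),\bar P_v(z,\cdot)\big)\le LV(z)|w-v|^\beta\quad(z\in S),\qquad |H(w,z)|\le LV(z)\quad(z\notin C).$$

**B2)** For each bounded $B$, $\ \lim_{M\to\infty}\sup_{w\in B,\,z\in C}\mathbb E^w_z[T^p;\,T\ge M]=0$.

**B3)** The following three conditions hold.

- (i) The restrictions of $\Gamma_\mu$ to $C\times[0,\infty)$ are relatively compact.
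- (ii) The measures $P_w(z,\cdot\setminus C)$ on $S$ are tight as $(w,z)$ ranges over any compact set.
- (iii) Either $Z_0\in C$, or the law of $Z_0$ does not depend on $\mu$ and the chain frozen at $w_0$ with this initial law reaches $C$ almost surely.

Parts (i) and (ii) are automatic when $C$ is compact and the kernel is Feller. Finally, define

$$p_d(\beta)=\begin{cases}1+\dfrac1\beta, & 1\le\beta\le2,\\[3mm] \max\left\{\dfrac{2\beta}{2\beta-1},\ \Big(1+\dfrac1\beta\Big)\Big(1+d\,\dfrac{1-\beta}{\beta}\Big)\right\}, & \dfrac d{d+1}<\beta<1,\\[3mm] \infty, & 0<\beta\le\dfrac d{d+1}.\end{cases} \tag{3}$$

**Theorem 2.1.** *Let $d\ge1$, $0<\beta\le2$ and $1\le p<\infty$.*

*(a) Suppose $p\ge p_d(\beta)$. Under A1–A3 and B1–B3, $\{(W_\mu,\Gamma_\mu)\}$ is relatively compact. Each limit point satisfies $\Gamma(dz\times ds)=\gamma_s(dz)\,ds$, with $\gamma_s$ a probability measure, and*

$$W(t)=w_0+\int_0^t\!\!\int_S\hat H(W(s),z)\,\gamma_s(dz)\,ds. \tag{4}$$

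*If the kernel is Feller, then almost surely $\gamma_s$ is stationary for $P_{W(s)}$ for almost every $s$. If in addition each $P_w$ has a unique stationary distribution $\pi_w$, then $W$ solves*

$$\dot W=\bar H(W),\qquad W(0)=w_0,\qquad \bar H(w)=\int\hat H(w,z)\,\pi_w(dz). \tag{5}$$

*When that solution is unique, $W_\mu$ converges to it in probability, uniformly on bounded intervals.*

*(b) Suppose $p<p_d(\beta)$. Then there are an algorithm and a sequence of gains satisfying A1–A3 and B1–B3 such that $W_0=0$ and $\bar H\equiv0$, but $W_\mu$ does not converge to $0$. In this algorithm $C$ is one point, $V\equiv1$, the kernel is Feller, each $\pi_w$ is unique, and $H$ is bounded, continuous and independent of $w$.*

The proof is completed in the appendix.

**Remark 1.** With $C=S$, conditions B1 and B2 are empty and B3 is A4. Thus (a) contains Theorem 2.1 of [6]. With $C$ compact, a Feller kernel and bounded $H$, no hypothesis concerns the evolution of the coupled process.

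**Remark 2.** B2 holds if some moment of $T$ of order greater than $p$ is bounded over $w\in B$ and $z\in C$. It involves only frozen chains started in $C$, and it requires no irreducibility, minorization or mixing rate.

**Remark 3.** For $d\ge2$ the second entry of the maximum in (3) is the larger. For $d=1$ the first is larger exactly when $\beta<1/\sqrt2$.

### 2.2 The Occupation Measure

#### 2.2.1 Relative Compactness

The algorithm makes up to $1/\mu$ excursions from $C$ per unit time, and a single very long one can ruin the average. We therefore need long excursions to have probability $o(\mu)$. Put

$$m=\mu^{-\beta/(1+\beta)},\qquad G(u)=\sup_{w\in\mathbb R^d,\,z\in C}\mathbb P^w_z\{T\ge u\}.$$

**Lemma 2.1.** *Suppose $p\ge p_d(\beta)$ and B1, B2 hold with $B=\mathbb R^d$. Then, for the coupled algorithm,*

$$\mathbb P\{T>m\}=o(\mu),\qquad \mathbb P\{T>u\}\le2G(u)+o(1/m), \tag{6}$$

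*uniformly over starting points $(w,z)\in\mathbb R^d\times C$ and over $1\le u\le m$.*

The proof is in the appendix.

**Lemma 2.2.** *Under the assumptions of Theorem 2.1(a), $\{\Gamma_\mu\}$ is relatively compact.*

**Proof.** Fix $t$, and let $N=[t/\mu]$ and $\nu_\mu=\mathbb E\,\Gamma_\mu(\cdot\times[0,t])$. By the criterion recalled in the appendix, it suffices to show that the sequence $\{\nu_\mu\}$ is tight.

By A1–A3 and Doob's inequality, some closed cube $B$ centered at $w_0$ contains $W_0,\dots,W_N$ with probability tending to one. Let $\Pi$ be the coordinatewise projection onto $B$, and replace $P_w$ and $H(w,\cdot)$ by $P_{\Pi w}$ and $H(\Pi w,\cdot)$. This changes $\nu_\mu$ by $o(1)$ in total variation. We may therefore assume that B1, B2 and B3(ii) hold uniformly in $w\in\mathbb R^d$.

Let $\sigma=\inf\{k\ge0:Z_k\in C\}$. In the first case of B3(iii), $\sigma=0$. In the second, run the chain frozen at $w_0$ from the same $Z_0$, and couple the collapsed kernels maximally at each step. Suppose $|W_0-w_0|\le\delta$ and $\delta+LM\mu\le1$. Since $\|\nu-\nu'\|\le h(\nu,\nu')$, the probability that the chains separate while their accumulated weight is at most $M$ is bounded by $cM(\delta+LM\mu)^{\beta/2}$. Hence

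$$\limsup_{\mu\to0}\mathbb P\{\sigma>M\}\le\mathbb P^{w_0}\Big\{\sum_{0\le k<\sigma}V(Z_k)>M\Big\}.$$

The right side vanishes as $M\to\infty$, so times before $\sigma$ contribute mass $o(1)$ to $\nu_\mu$.

For $k\ge\sigma$, call $k-\max\{j\le k:Z_j\in C\}$ the *age* of $k$. Let $\nu^i_\mu$ be the part of $\nu_\mu$ due to times of age $i$. A time of age greater than $M$ belongs to an excursion with $T>M$, and an excursion spends at most $T$ steps outside $C$. At most $N$ excursions start before time $N$. The Markov property and (6) give

$$\sum_{i>M}\nu^i_\mu(S)\le tN\sup_{w,z}\mathbb P\{T>m\}+t\sup_{w,z}\mathbb E[T;\,M<T\le m]\le o(1)+ctM^{1-p}.$$

Here we used $G(u)\le cu^{-p}$ and $p\ge3/2$.

It remains to show that $\{\nu^i_\mu\}$ is tight for each fixed $i$. For $i=0$ this is B3(i). For compact sets $K$ and $K'$,

$$\nu^{i+1}_\mu(S\setminus K')\le\mu+\nu^i_\mu(S\setminus K)+t\sup_{w,\ z\in K}P_w\big(z,S\setminus(C\cup K')\big).$$

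Induction and B3(ii) finish the proof. $\square$

#### 2.2.2 Characterizing the Limits

The next lemma is essentially Lemma 2.2 of [6]. We include the argument to show where the Feller property enters.

**Lemma 2.3.** *If the kernel is Feller and $(W,\Gamma)$ is a limit point satisfying (4), then almost surely $\gamma_sP_{W(s)}=\gamma_s$ for almost every $s$.*

**Proof.** For bounded continuous $g$, the martingale $\mu\sum_{k<[t/\mu]}\big(g(Z_{k+1})-P_{W_k}g(Z_k)\big)$ has second moment $O(\mu)$. The function $P_wg(z)$ is bounded and jointly continuous, and $W$ is continuous. Passing to the limit gives

$$\int_0^t\!\!\int_S(g-P_{W(s)}g)\,d\gamma_s\,ds=0\quad\text{for all }t.$$

Now let $g$ range over a countable measure-determining class. $\square$

## 3 Applications

The first example shows how the hypotheses are checked. The other two prove part (b) of the theorem.

**Example 1.** Consider a nonlinear recursive filter in Euclidean space,

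$$Z_{k+1}=f(W_k,Z_k)+\zeta_{k+1},$$

with i.i.d. noise and continuous $f$. Suppose $|f(w,z)-f(v,z)|\le c\,\phi(z)|w-v|$, where $\phi\ge1$ is continuous. Let $H$ be bounded and continuous, let $C$ be compact, and start at $(w_0,z_0)$ with $z_0\in C$. Then the kernel is Feller, and A1–A3 and B3 hold.

- For standard normal noise, $h^2$ is at most a quarter of the squared Euclidean distance between the means. So B1 holds with $\beta=2$ and $V=\phi^2$ off $C$, and $p=3/2$ suffices.
- For noise uniform on a cube, B1 holds with $\beta=1$ and $V=\phi$ off $C$, and $p=2$ suffices.
- For scalar noise with density $\beta x^{\beta-1}$ on $(0,1)$, where $\beta<1$, B1 holds with that $\beta$ and $V=\phi^\beta$ off $C$.

When $\phi\equiv1$, all that remains to check is a moment of the ordinary return time of the frozen filter.

**Example 2.** Let $e=(1,0,\dots,0)$ and $\chi(u)=\min\{1,\max\{0,u\}\}^2$. Take positive integers $n_i$ and positive numbers $\mu_i,r_i,a_i$, $i\ge1$. Put $\delta_i=n_i\mu_i$ and $J_i=\lceil\mu_i^{-5}\rceil$, and assume

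$$\mu_{i+1}\le\frac{\mu_i}4,\quad r_i\le\delta_i,\quad n_i\delta_i^\beta\le1,\quad a_i\le r_i^\beta,\quad a_i\min\{1,(r_i/\mu_i)^d\}\le n_i^{-p}. \tag{7}$$

The space $S$ is a disjoint union of points and cubes. It consists of a point $o$, *trap* states $\Delta_1,\Delta_2,\dots$, and, for $y\in[0,1]^d$, states $y^+$, $y^-$ and *corridor* states $(y,i,k)$ with $1\le k\le8n_i$. Set

$$H(o)=0,\quad H(y^\pm)=\pm y,\quad H(\Delta_j)=e,\quad H(y,i,k)=\begin{cases}e,&k\le4n_i,\\-e,&k>4n_i.\end{cases}$$

The transitions are as follows.

- From $o$, go to $y^+$ with $y$ uniform.
- From $y^+$, go to $(y,i,1)$ with probability $2^{-i-1}a_i\,\chi(1-|w-\mu_iy|/r_i)$, for each $i$. Otherwise go to $y^-$.
- From $(y,i,k)$, go to $\Delta_{J_i}$ with probability $\frac12\delta_i^\beta\,\chi(|w|/\delta_i-2)$. Otherwise go to $(y,i,k+1)$, where $(y,i,8n_i+1)$ means $y^-$.
- From $y^-$ go to $o$, and from $\Delta_j$ go to $\Delta_{j-1}$, where $\Delta_0$ means $o$.

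Take $C=\{o\}$, $V\equiv1$ and $(W_0,Z_0)=(0,o)$. The kernel is Feller and $H$ is bounded and continuous, so A1–A3 and B3 hold.

For $\beta\le1$, B1 follows because $\chi$ is Lipschitz and $r^\beta\min\{1,x/r\}\le x^\beta$. For $\beta>1$, use that $\sqrt\chi$ is Lipschitz and $r^\beta\min\{1,x/r\}^2\le x^\beta$. This bounds the part of $h^2$ due to the displayed probabilities. They sum to at most $1/2$, and $u\mapsto(1-\|u\|_2^2)^{1/2}$ is 1-Lipschitz on $\{\|u\|_2^2\le1/2\}$. So the remaining outcome contributes no more than they do.

*The frozen chains.* Starting at $o$, the chain frozen at $w$ can enter corridor $i$ only if $|w|\le\mu_i+r_i\le2\delta_i$. It is therefore never trapped. By (7), it enters corridor $i$ with probability at most

$$2^{-i-1}a_i\min\{1,(2r_i/\mu_i)^d\}\le2^{d-i}n_i^{-p}.$$

In that case $T=8n_i+2$, and if no corridor is entered then $T=2$. This proves B2. Every state leads to $o$, so $\pi_w$ is unique. The sum of $H$ over each frozen cycle from $o$ is zero, so $\bar H\equiv0$.

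*The algorithm with gain $\mu_i$.* Until the first trapping, $W=0$ at each visit to $o$. Hence the cycles, each ending at $o$ or on entry to a trap, are i.i.d. Their mean length is at most $3+\sum_j2^{-j-1}a_j\cdot8n_j\le7$.

In a corridor $j<i$ we have $|W|\le(4n_j+1)\mu_i\le2\delta_j$. So only traps $\Delta_{J_j}$ with $j\ge i$ can be entered.

At $y^+$ we have $W=\mu_iy$, so corridor $i$ is entered with probability $2^{-i-1}a_i$. In that corridor $|W|\ge3\delta_i$ for at least $n_i$ steps. A cycle therefore ends in a trap with probability

$$q_i\ge2^{-i-1}a_i\big(1-e^{-n_i\delta_i^\beta/2}\big)\ge2^{-i-3}a_in_i\delta_i^\beta.$$

By Wald's identity, the mean number of steps before trapping is at most $7/q_i$. Also $\mu_iJ_i\to\infty$. Consequently, if

$$2^{-i}a_in_i\delta_i^\beta/\mu_i\to\infty, \tag{8}$$

then $W_{\mu_i}(t)\to te$ in probability, whereas the solution of (5) is $0$.

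*Choice of parameters.* Put $\kappa=1/\beta-1$. Each row below gives $\mu,r,a$ as functions of $n$.

| Range | $\mu$ | $r$ | $a$ | $an\delta^\beta/\mu$ |
|---|---|---|---|---|
| $\beta\ge1$, $\ p<1+1/\beta$ | $n^{-1-1/\beta}$ | $n\mu$ | $n^{-p}$ | $n^{1+1/\beta-p}$ |
| $\frac12<\beta<1$, $\ p<\frac{2\beta}{2\beta-1}$ | $n^{-1-p/\beta}$ | $n\mu$ | $n^{-p}$ | $n^{2-p(1-\kappa)}$ |
| $\beta<1$, $\ p<(1+\frac1\beta)(1+d\kappa)$ | $n^{-1-1/\beta}$ | $\mu^{(1-\eta)/\beta}$ | $\mu^{1-\eta}$ | $\mu^{-\eta}$ |

In the last row $a(r/\mu)^d=\mu^{1+d\kappa-\eta(1+d/\beta)}$, and we take $\eta\in(0,1-\beta)$ so small that this is at most $n^{-p}$. In every row the last four conditions of (7) hold and the last column tends to infinity. Letting $n_i$ increase fast enough gives all of (7) and (8).

*A stable case with no common drift function.* Take instead $\beta=2$, $n_i=1$, $r_i=\mu_i=4^{-i}$ and $a_i=\mu_i^2$. The frozen chains have $T\le10$, so Theorem 2.1(a) gives $W_\mu\to0$.

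Suppose some $\Psi:S\to[0,\infty)$ satisfied $P_w\Psi\le\Psi-1+bI_K$ for all $w$ near $0$, with $K$ compact. Then $\Psi(\Delta_j)\ge j-c$. Optional stopping over one cycle, which has at most 11 steps, would give $q_i(J_i-c)\le\Psi(o)+11b$ for large $i$. This is impossible because $q_iJ_i\ge2^{i-3}$. Thus part (a) covers systems that satisfy no such simultaneous drift condition.

**Example 3.** Let $\beta_0=d/(d+1)$, $\mu_i=6^{-d}4^{-i}$ and $r_i=\mu_i^{1/\beta_0}$, so that

$$(r_i/\mu_i)^d=r_i^{\beta_0}=\mu_i.$$

Use the construction of Example 2 without corridors, and change two transitions.

- From $o$, go to $y^+$ with subprobability density $f_w(y)=\prod_i\chi(|w-\mu_iy|/r_i-2)$. Otherwise stay at $o$.
- From $y^+$, go to $\Delta_{J_i}$ with probability $\mu_i\,\chi(1-|w-\mu_iy|/r_i)$, for each $i$. Otherwise go to $y^-$.

The $i$th factor of $f_w$ differs from one on a set of measure at most $(6r_i/\mu_i)^d=4^{-i}$. Hence $\int f_w\ge2/3$, and at every state

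$$\|P_w(z,\cdot)-P_v(z,\cdot)\|\le c\sum_ir_i^{\beta_0}\min\{1,|w-v|/r_i\}\le c|w-v|^{\beta_0}.$$

The last step uses that $\{r_i\}$ is geometric and $0<\beta_0<1$. So B1 holds for every $\beta\le\beta_0$. The Feller property, A1–A3 and B3 hold as before.

If $f_w(y)>0$, all trap probabilities at $(w,y^+)$ vanish. Each frozen chain started at $o$ therefore returns within three steps. Thus B2 holds for every $p$, each $\pi_w$ is unique, and $\bar H\equiv0$.

Now use gain $\mu_i$. Before trapping, $y$ is drawn from $f_0$, and $W=\mu_iy$ at $y^+$. For $j<i$, the condition $f_0(y)>0$ gives $|W-\mu_jy|\ge\frac34|\mu_jy|>r_j$. So only traps with $j\ge i$ can be entered. Each cycle takes at most three steps and ends in a trap with probability at least $2\mu_i/3$. Considering the first $1/\mu_i$ cycles, we obtain

$$\mathbb P\{|W_{\mu_i}(4)|\ge1\}\ge1-\exp(-2/3)\quad\text{for every }i.$$

## 4 Discussion

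Frozen return times can be studied one parameter value at a time, by any method. Theorem 2.1 says exactly which locally uniform moment bounds on them justify the limiting differential equation.

The examples show why a threshold exists. The fast state can record information about the parameter and later detect that the parameter has moved, an event that no frozen chain sees. For smooth kernels, detection takes a long excursion, and a moment condition makes such excursions rare. For rough kernels, the fast state can also steer the parameter into one of many small cells. Counting those cells brings in the dimension.

Two limitations should be noted. First, B1 generally requires some noise in the fast recursion outside $C$. For a noiseless recursion on an unbounded continuous space, one may still have to take $C=S$ and verify A4 by other means. Second, part (b) concerns the class of algorithms with given $(d,\beta,p)$. A particular algorithm below the threshold may still obey the averaging principle.

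## 5 Appendix

Paths carry the Skorohod topology. Measures on $S\times[0,\infty)$ converge if their restrictions to $S\times[0,t]$ converge weakly for almost every $t$. We use two known results.

- A sequence of random measures, each giving mass at most $t$ to $S\times[0,t]$, is relatively compact if and only if, for each $t$, the mean measures of its restrictions to $S\times[0,t]$ are tight. This follows from Prohorov's theorem; see [10, Section 1].
- Under A1–A3, if $\{\Gamma_\mu\}$ is relatively compact, then so is $\{(W_\mu,\Gamma_\mu)\}$, and every limit point has the form $\Gamma=\gamma_s(dz)\,ds$ and satisfies (4). This is [6, Theorem 2.1].

We also need a known simultaneous coupling; see Angel and Spinka [3].

**Lemma 5.1.** *Probability measures $\nu_1,\dots,\nu_N$ on a standard Borel space have a coupling $(X_1,\dots,X_N)$, depending measurably on them, such that $\mathbb P\{X_i\ne X_j\}\le2\|\nu_i-\nu_j\|$ for all $i,j$.*

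**Proof.** Let $\lambda=N^{-1}\sum_i\nu_i$, and take jointly measurable densities $f_i=d\nu_i/d\lambda\le N$. Draw i.i.d. pairs $(Y_l,U_l)$, with $Y_l\sim\lambda$ and $U_l$ independent and uniform on $[0,N]$. Let $X_i$ be the first $Y_l$ with $U_l\le f_i(Y_l)$, so that $X_i\sim\nu_i$. The first pair accepted by $i$ or $j$ is accepted by only one of them with probability

$$\frac{\int|f_i-f_j|\,d\lambda}{\int\max\{f_i,f_j\}\,d\lambda}\le2\|\nu_i-\nu_j\|.\qquad\square$$

### Proof of Lemma 2.1

B2 passes to smaller exponents, so we may take $p=p_d(\beta)$. Let

$$\epsilon(u)=\sup_{w\in\mathbb R^d,\,z\in C}\mathbb E^w_z[T^p;\,T\ge u].$$

This function is bounded and tends to zero, and $G(u)\le\epsilon(u)u^{-p}$.

Fix a starting point $(w,z)$ with $z\in C$. All estimates below are uniform in it. On returning to $C$, each chain is sent to $\partial$ and kept there. For $k<\tau$ put $T_k=\sum_{1\le j\le k}V(Z_j)$, and let

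$$\rho=\min\{k\ge1:Z_k=\partial\ \text{ or }\ T_k>m\}\le m+1.$$

For $u\le m$, the event $\{T>u\}$ is determined by the path through time $\rho$. By B1,

$$|W_k-w|\le L\mu T_k\qquad(k<\rho). \tag{9}$$

We will often use $\mu^\beta=m^{-1-\beta}$.

**Case I: $1<\beta\le2$.** We use a chain rule for Hellinger distance. A general version is in [8, Lemma D.2] (see also [9]), and the bounded case needed here has a short proof.

Let $Q_k$ and $Q_k'$ be the laws of $(Z_{j\wedge\rho})_{j\le k}$ for the algorithm and for the chain frozen at $w$. Let $Q$ and $Q'$ be the laws of the entire stopped paths. For $k<\rho$, recursion (1) makes $W_k$ a function of the path. The same is then true of

$$h_k^2=I_{\{k<\rho\}}\,h^2\big(\bar P_{W_k}(Z_k,\cdot),\bar P_w(Z_k,\cdot)\big).$$

We have $h_0=0$, so B1 and (9) give

$$X:=\sum_kh_k^2\le c\,(1\wedge T/m)^{1+\beta}.$$

The total mass of $R_k=\sqrt{dQ_k\,dQ_k'}$ decreases by $\frac12\int h_k^2\,dR_k$ from step $k$ to step $k+1$. Writing $h=h(Q,Q')$, the Cauchy–Schwarz inequality yields

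$$h^2=\sum_k\int h_k^2\,dR_k\le\big(\mathbb EX\cdot\mathbb E^w_zX\big)^{1/2}.$$

Moreover,

$$dQ\le2\,dQ'+2\big(\sqrt{dQ}-\sqrt{dQ'}\big)^2. \tag{10}$$

Since $X\le c$, this gives $\mathbb EX\le2\mathbb E^w_zX+ch^2$. Thus $h^4\le(2\mathbb E^w_zX+ch^2)\,\mathbb E^w_zX$, and hence $h^2\le c\,\mathbb E^w_zX$.

Now $p=1+1/\beta<1+\beta$ and $m^{-p}=\mu$. Splitting the expectation at $T=M$ gives

$$h^2\le cM^{1+\beta}\mu^\beta+c\,\epsilon(M)\mu\quad\text{for every }M.$$

So $h^2=o(\mu)$. By (10), $\mathbb P\{T>u\}\le2G(u)+2h^2$ for $u\le m$. Since $G(m)=o(\mu)$ and $\mu m\to0$, both parts of (6) follow.

**Case II: $d/(d+1)<\beta\le1$.** Coupling an adaptive chain to one frozen chain is a standard device [4, 14], but its error here is of order $\mu^\beta$, which is too large. We instead couple to a whole lattice of frozen chains and use a dyadic chaining argument. When the algorithm leaves one frozen chain, we find another for it to follow.

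*Step 1: the coupling.* Choose $s_0\in\{2^j:j\in\mathbb Z\}$ with $s_0^\beta\le\mu^3$, and let

$$\mathcal N=\{v\in w+s_0\mathbb Z^d:|v-w|\le2Lm\mu\}.$$

Run the algorithm $Z$ and the frozen chains $Z^v$, $v\in\mathcal N$, from $z$, applying Lemma 5.1 at every step. Let $\{\mathcal G_k\}$ be the joint filtration, and let $T^v$ be the excursion weight of $Z^v$. If two of these processes are at the same state $y\ne\partial$ at time $k$, with current parameters $v$ and $v'$, then

$$\mathbb P\{\text{they differ at time }k+1\mid\mathcal G_k\}\le2LV(y)|v-v'|^\beta. \tag{11}$$

Say that $v$ *splits at* $k$ if $k<\rho$, the paths $Z^v$ and $Z$ agree through time $k$, and they differ at time $k+1$. Almost surely $w$ does not split at $0$. By (9), (11) and $p\ge2$,

$$\mathbb P\{w\text{ splits}\}\le c\mu^\beta\,\mathbb E(T^w)^{1+\beta}\le c\mu^\beta=o(1/m).$$

If $w$ never splits, then for $u\le m$ we have $T>u$ exactly when $T^w>u$. This proves the second part of (6). Since $p\ge1+1/\beta$, we also have $G(m)=o(\mu)$. It remains to prove

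$$\mathbb P\{w\text{ splits},\ T>m\}=o(\mu). \tag{12}$$

*Step 2: choosing a new frozen chain.* A *scale* is a number $s=2^js_0$ with $j\ge0$. For $k<\rho$, let $v_{k,s}$ be obtained by rounding each coordinate of $W_k$ toward $w$ onto the lattice $w+s\mathbb Z^d$. Then $v_{k,s}\in\mathcal N$ is $\mathcal G_k$-measurable, and

$$|v_{k,s}-W_k|<s,\qquad|v_{k,s}-w|\le L\mu T_k,\qquad v_{k,s}=w\ \text{ if }s>L\mu T_k.$$

By (11), the probability that $v_{k,s_0}$ splits at $k$ for some $k\ge1$ is at most $cms_0^\beta=o(\mu)$. So it suffices to consider outcomes in which $w$ splits at some time $k$ and $v_{k,s_0}$ does not split at that time.

For such an outcome, let $s$ be the largest scale for which $v_{k,s}$ does not split at $k$, and write $v^*=v_{k,s}$. Then $v_{k,2s}$ splits at $k$. Let $n\in\{1,2,4,\dots\}$ satisfy $n\le T_k<2n$. We have $n\le m$ and $s\le2Ln\mu$, and $v^*$ belongs to

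$$\mathcal N_{n,s}=\{v\in w+s\mathbb Z^d:|v-w|\le2Ln\mu\},\qquad\#\mathcal N_{n,s}\le c(n\mu/s)^d.$$

Since $v^*$ does not split at $k$, the outcomes with given $(n,s)$ fall into two events:

- $A_{n,s}$, on which $Z^{v^*}$ has differed from $Z$ at some time up to $k$;
- $A'_{n,s}$, on which $Z^{v^*}$ agrees with $Z$ through time $k+1$.

Put $g_n=\mathbb P\{T^w\ge n\}$. Let $I_j$ be the indicator that $1\le j<\rho$, that $n\le T_j<2n$, and that $Z^w$ agrees with $Z$ through time $j$. It is $\mathcal G_j$-measurable, and

$$\sum_jI_jV(Z_j)\le2n\,I_{\{T^w\ge n\}}.$$

Therefore (11) gives

$$\mathbb P(A_{n,s}\cup A'_{n,s})\le\sum_j\mathbb E\big[I_j\,I_{\{v_{j,2s}\text{ splits at }j\}}\big]\le c\,ng_ns^\beta. \tag{13}$$

Below we write $r=s/(n\mu)$. For fixed $n$, this runs over a geometric sequence of ratio two with $r\le2L$.

*Step 3: the events $A_{n,s}$.* By (11), the frozen chains at two neighboring points of $\mathcal N_{n,s}$ ever differ with probability at most $2Ls^\beta(1+\sup_v\mathbb ET^v)$. The lattice cube is connected. So the probability that the chains indexed by $\mathcal N_{n,s}$ are not all identical is at most $c(n\mu/s)^ds^\beta$.

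On $A_{n,s}$, two of these chains, $Z^w$ and $Z^{v^*}$, have already differed by time $k$. To bound $\mathbb P(A_{n,s})$, we may therefore multiply $I_j$ in (13) by the $\mathcal G_j$-measurable indicator that some two of them have differed by time $j$. Combining the resulting bound with (13),

$$\mathbb P(A_{n,s})\le c\,ns^\beta\min\{g_n,\ (n\mu/s)^ds^\beta\}\le c\,n(n\mu)^{\beta(1+\lambda)}g_n^{1-\lambda}\,r^{\beta-\lambda(d-\beta)}$$

for $0<\lambda<1$. If also $\lambda(d-\beta)<\beta$, summing over scales gives

$$\sum_s\mathbb P(A_{n,s})\le c\,n(n\mu)^{\beta(1+\lambda)}g_n^{1-\lambda}. \tag{14}$$

*Step 4: the events $A'_{n,s}$.* On $A'_{n,s}\cap\{T>m\}$, either $T^{v^*}>m$ or $v^*$ splits at some time $j>k$. The event $A'_{n,s}\cap\{k<j\}$, and the value of $v^*$ on it, are $\mathcal G_j$-measurable. Also $|W_j-v^*|\le2L\mu T_j$ for $k<j<\rho$. A second use of (11) gives

$$\mathbb P(A'_{n,s},\,T>m)\le c\,\mathbb E\big[I_{A'_{n,s}}(1\wedge T^{v^*}/m)^{1+\beta}\big]\le c\sum_{\ell\le m}(\ell/m)^{1+\beta}\,\mathbb P(A'_{n,s},\,T^{v^*}\ge\ell),$$

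where $\ell$ runs over $1,2,4,\dots$.

Put $b_n=n^{1+\beta}g_n\mu^\beta$. By (13) and a union bound over $\mathcal N_{n,s}$,

$$\mathbb P(A'_{n,s},\,T^{v^*}\ge\ell)\le c\min\{b_nr^\beta,\ G(\ell)r^{-d}\}.$$

The sum of the right side over scales is at most $cb_n$. Splitting the sum where the two entries are equal shows that it is also at most $cb_n^{1-\theta_0}G(\ell)^{\theta_0}$, where $\theta_0=\beta/(d+\beta)$. Hence it is at most $cb_n^{1-\theta}G(\ell)^\theta$ for every $\theta\in(0,\theta_0]$.

If $p\theta<1+\beta$, then

$$\sum_{\ell\le m}(\ell/m)^{1+\beta}G(\ell)^\theta\le m^{-p\theta}\sum_{\ell\le m}(\ell/m)^{1+\beta-p\theta}\epsilon(\ell)^\theta=o(m^{-p\theta}).$$

We conclude that, uniformly in $n$,

$$\sum_s\mathbb P(A'_{n,s},\,T>m)\le b_n^{1-\theta}\,o(m^{-p\theta})\qquad\text{if }0<\theta\le\theta_0\text{ and }p\theta<1+\beta. \tag{15}$$

*Step 5: summation when $\beta=1$.* Here $p=2$ and $m^{-2}=\mu$. By (13), the terms with $n\ge M$ contribute at most

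$$c\mu\sum_{n\ge M}n^2g_n\le c\mu\,\epsilon(M),$$

because $n$ runs over powers of two. For each of the finitely many $n<M$, apply (14) with $\lambda=1/(2d)$ and (15) with $\theta=\theta_0$. Both bounds are $o(\mu)$. Letting $M\to\infty$ proves (12).

*Step 6: summation when $\beta<1$.* Now $\kappa=1/\beta-1$ lies in $(0,1/d)$. Put $q=2/(1-\kappa)=2\beta/(2\beta-1)$. By (3), $q\le p$, so $g_n\le\epsilon(n)n^{-q}$.

Since $\beta-\kappa(d-\beta)=1-d\kappa>0$, both values $\lambda=\kappa\pm\eta$ are allowed in (14) for small $\eta>0$. With $y_n=n^{\beta+q}\mu^\beta$, these values give

$$n(n\mu)^{\beta(1+\lambda)}n^{-q(1-\lambda)}=\mu\,y_n^{\pm\eta}.$$

Using the better of the two for each $n$,

$$\sum_{n,s}\mathbb P(A_{n,s})\le c\mu\sum_n\epsilon(n)^{1-\kappa-\eta}\min\{y_n,1/y_n\}^\eta=o(\mu).$$

For the last equality, note that $\sum_n\min\{y_n,1/y_n\}^\eta$ is bounded uniformly in $\mu$, because $\{y_n\}$ is geometric. Each fixed term tends to zero with $\mu$, and $\epsilon(n)\to0$ as $n\to\infty$.

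For the remaining events, put $\alpha=p/(1+\beta)>1$ and $\theta=\kappa/(\alpha-1)$. We check the two conditions in (15).

- The condition $\theta\le\theta_0$ is equivalent to $p\ge(1+1/\beta)(1+d\kappa)$, which holds by (3).
- The condition $p\theta<1+\beta$ is equivalent to $\alpha(1-\kappa)>1$, which holds because $\alpha>p/2\ge1/(1-\kappa)$.

Since $p>1+\beta$, we have $\sum_nb_n^{1-\theta}\le c\mu^{\beta(1-\theta)}$. Finally,

$$\mu^{\beta(1-\theta)}m^{-p\theta}=\mu^{\beta(1+(\alpha-1)\theta)}=\mu^{\beta(1+\kappa)}=\mu.$$

So (15) sums over $n$ to $o(\mu)$. This proves (12) and the lemma. $\square$

### Proof of the theorem

For (a), Lemma 2.2 gives relative compactness of $\{\Gamma_\mu\}$. Theorem 2.1 of [6], as stated above, then gives joint relative compactness and (4). Lemma 2.3 gives stationarity of $\gamma_s$, and uniqueness of $\pi_w$ turns (4) into (5). If (5) has a unique solution, every limit point of $W_\mu$ equals that continuous deterministic path, which gives the asserted convergence.

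For (b), the first row of the table in Example 2 covers $1\le\beta\le2$. The second and third rows cover $d/(d+1)<\beta<1$. Example 3 covers $0<\beta\le d/(d+1)$. $\square$
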